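# Budgeted Feature Selection for Treatment Effect Estimation: The $qk^2$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting covariates before estimating a treatment effect helps only if the selected set removes the confounding. Suppose the outcomes under $q$ treatments depend on the same $k$ of $p$ covariates. When all $k$ have large coefficients, they can be found, and they suffice. We ask how many covariates must be selected when coefficients may be arbitrarily small and treatment may depend on every covariate. For linear outcomes and well-conditioned Gaussian cohorts of size $n$, we show that the minimax bias left by a data-driven set of $m$ covariates has order
$$\sqrt{\frac{k^2/m+\log(1+qk^2/m)}{n}}.$$
This holds when $m\gtrsim k$, $p\gtrsim m+qk^2$, and $n$ exceeds $m+k^2$ by logarithmic factors. In this range the rate does not depend on $p$, and ordinary confidence intervals after selection can be made uniformly valid exactly when $m\gg qk^2$. A randomized forward selection rule attains the rate without knowing $k$ or the cohort covariances. Taking the union of an outcome-based list and a treatment-based list provably does not.

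## 1 Introduction

Consider an observational study with a treatment $T$ taking $q$ values, a scalar outcome $Y$, and $p$ covariates $X$ that include all confounders. The analyst wants a short list of covariates to adjust for. The list may be passed to a low-dimensional estimator, or it may decide what a follow-up study measures. Ideally it is *c-equivalent* to $X$ (Pearl, 2009), meaning that adjusting for it gives the same answer as adjusting for everything.

Greenewald, Katz-Rogozhnikov and Shanmugam (2021) study this problem when the $q$ outcome regressions share a support $S$ of size $k$ and the treatment model need not be sparse. They observe that $S$ is c-equivalent to $X$ and recover it by jointly sparse regression. Their guarantee requires every nonzero row of coefficients to have norm at least of order $\sqrt{q\log p/n}$.

Without a condition of this kind, $S$ cannot be recovered. Adjustment does not require recovery, however. The list may contain irrelevant covariates, and it may omit relevant ones that are nearly balanced across treatments. So we ask: *how long must the list be for the remaining confounding to be negligible?*

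A simple example shows that $O(k)$ is not enough. Let $M$ covariates each be imbalanced by $M^{-1/2}$, and let $k$ of them have outcome coefficients of order $n^{-1/2}$. The data cannot single out these $k$, and omitting them costs a bias of order $k/\sqrt{nM}$. This is as large as the standard error until $M$ exceeds $k^2$.

A matching upper bound is harder. With correlated covariates, each addition to the list changes the imbalance of the others and can increase the bias. Later choices then depend on the noise that drove earlier ones.

**Contributions:** Let
$$\rho=\sqrt{k^2/m+\log(1+qk^2/m)}.\tag{1}$$
We prove that $\rho/\sqrt n$ is, up to constants, the smallest bias that one list of $m$ covariates can guarantee for each pairwise treatment effect (Theorems 1 and 2). Three cases are:

| Budget | Minimax bias |
|---|---|
| $m$ a large constant multiple of $k$ | $\sqrt{(k+\log q)/n}$ |
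| $m\asymp k^2$ | $\sqrt{(\log q)/n}$ |
| $m\ge qk^2$ | $k\sqrt{q/(nm)}$ |

The threshold $qk^2$ for valid inference follows (Corollary 1). Selection from the outcome regressions alone does not make the bias negligible, and double selection loses a logarithmic factor (Proposition 1). For subgaussian covariates, the same budget makes the conditional bias of least squares negligible (Theorem 3).

**Prior Work:** Post-double-selection (Belloni et al., 2014) and its multivalued counterpart (Farrell, 2015) need no lower bound on coefficients, but assume an approximately sparse treatment model. Debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and residual balancing (Athey et al., 2018) give root-$n$ inference when $k\log p\ll\sqrt n$, the last without a sparse treatment model. These methods use all $p$ covariates and return no adjustment set.

Cai and Guo (2017) prove minimax lower bounds for inference on sparse regressions. Our lower bound concerns a different obstacle, since it applies where root-$n$ inference is possible. The closest analysis of bias after selection is by Wüthrich and Zhu (2020), who bound the omitted variable bias of particular lasso procedures. Smucler and Rotnitzky (2022) and Rutsch et al. (2025) choose adjustment sets by cost or mean squared error when the causal graph is known. We know of no earlier minimax analysis over all selectors with a given budget.

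Scoring a covariate by its associations with both treatment and outcome is established practice (Schneeweiss et al., 2009; Shortreed and Ertefaie, 2017). Our sampling step resembles adaptive column sampling (Deshpande and Vempala, 2006). The analysis borrows the information method of Russo and Zou (2016) and the description-length method of Dwork et al. (2015).

**Notation:** Write $[p]=\{1,\dots,p\}$. For a matrix $W$, $W_{i:}$ is a row, $W_{:j}$ is a column, and $W_U$ consists of the columns in $U$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Constants $c,C$ depend only on the parameter $\kappa$ below, and $C_\alpha$ may also depend on a probability $\alpha$. Their values may change between lines.

## 2 Treatment Effects and Nearly Admissible Sets

We observe $n$ independent samples from each cohort $T=j$, where $j\in[q]$ and $q\ge2$. The population is the equal mixture of the cohorts. As in Greenewald et al. (2021), its covariate mean is specified. We center at that mean and append $X_0=1$, so that $\mathbb EX=e_0$.

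**Assumption 1 (Jointly sparse outcomes).** The full set $X$ is admissible. In cohort $j$,
$$Y=\theta_{:j}^TX+\epsilon,$$
where $\epsilon\sim N(0,1)$ is independent of $X$. The set $S=\{i\in[p]:\theta_{i:}\ne0\}$ has at most $k$ elements, where $k\ge1$.

Thus $\mathbb E[Y\mid\mathrm{do}(T=j)]=\theta_{0j}$. Any other known noise level is handled by rescaling.

**Assumption 2 (Regular cohorts).** In each cohort, $(X_1,\dots,X_p)$ is Gaussian. For a fixed $\kappa\ge3$, the eigenvalues of $G_j=\mathbb E[XX^T\mid T=j]$ lie in $[1/\kappa,\kappa]$.

The cohort means and covariances are unknown, may differ, and need not be sparse.

**Definition 1 (Residual confounding).** For $A\subseteq[p]$, let
$$b_j(A)=\int\mathbb E[Y\mid X_A=x,T=j]\,dP_{X_A}(x)-\mathbb E[Y\mid\mathrm{do}(T=j)].$$

Adjusting for $A$ biases the effect of $j$ versus $j'$ by $b_j(A)-b_{j'}(A)$. Every $b_j(A)$ is zero if $A$ is c-equivalent to $X$. A *selector with budget $m$* is a possibly randomized function of the data that returns a set $\hat A$ of size at most $m$. The same set must serve every pair of treatments.

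Put $\bar A=A\cup\{0\}$. The *imbalance* of covariate $i\in[p]$ after adjustment is
$$\delta_{ij}(A)=e_0^T\big((G_j)_{\bar A\bar A}\big)^{-1}(G_j)_{\bar Ai}.$$
This is the intercept in the regression of $X_i$ on $X_{\bar A}$ within cohort $j$. It vanishes for $i\in A$.

**Lemma 1 (Omitted variable formula).** *We have $b_j(A)=\sum_{i\in S\setminus A}\delta_{ij}(A)\theta_{ij}$ and $\|\delta_{:j}(A)\|\le\kappa^2$.*

*Proof.* By Gaussianity, $\mathbb E[X_i\mid X_A,T=j]$ equals the linear regression of $X_i$ on $X_{\bar A}$. Its population mean is its intercept, because $\mathbb EX_{\bar A}=e_0$. Summing over $i$ gives the formula. The norm is at most $\|G_j\|\,\|((G_j)_{\bar A\bar A})^{-1}\|\le\kappa^2$. ∎

## 3 Oracle Lower Bounds

We first let an oracle reveal the joint law of $(X,T)$, so that every imbalance is known.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $m\ge k$, $p\ge C_0(m+qk^2)$ and $n\ge C_0k^2\log^2p$. For every selector with budget $m$, even one given the law of $(X,T)$, there are a model satisfying Assumptions 1 and 2 and a pair $j,j'$ such that*
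$$\mathbb P\left(|b_j(\hat A)-b_{j'}(\hat A)|\ge c_0\rho/\sqrt n\right)\ge\tfrac12.$$

The proof is in supplement Section A. The hard models have identity covariance in every cohort, so their propensity score is a softmax of affine functions. The first term of (1) comes from not knowing which imbalanced covariates affect $Y$. The second comes from also not knowing which cohort is confounded.

Common selection strategies face a larger lower bound. Call a selector *outcome-based* if its output is unchanged when the covariates in each cohort are shifted by a cohort-specific vector. This includes jointly sparse regression with free cohort intercepts, under any penalty. Call a selector *treatment-based* if it ignores the outcomes.

**Proposition 1.** *Assume the conditions of Theorem 1, with no oracle. Let $A_Y$ be outcome-based and $A_T$ treatment-based, each with budget $m$. For each of the sets $A_Y$ and $A_Y\cup A_T$, there is a model in which, with probability at least $1/2$, some pairwise bias is at least*
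$$c_0\sqrt{\frac{k\log(p/m)}{n}}\qquad\text{and}\qquad c_0\,k\sqrt{\frac{\log(p/m)}{nm}},$$
*respectively.*

This is proved in supplement Section B. Hence, already for $q=2$, an optimal rule must weigh the two kinds of evidence jointly.

## 4 Budgeted Variable Selection

Our rule repeatedly draws a covariate at random. The probability is proportional to its squared current imbalance, multiplied by one plus its squared standardized outcome coefficient.

Set
$$L=\lfloor m/4\rfloor,\quad R=\lceil\log m\rceil,\quad \ell=5K\sqrt{\log p},\quad \tau=K_1\sqrt{\frac{R\log p}{n}},\quad\eta=(2R+1)\tau.$$
The constants $K,K_1$ are large and the constant $\gamma>0$ below is small. All three depend only on $\kappa$. Split each cohort into blocks I, II and $0$ of size $\lfloor n/4\rfloor$, and blocks $1,\dots,R$ of size $\lfloor n/(4R)\rfloor$.

**Outcome coefficients.** Let $(\mathbf X,y)$ be block I of cohort $j$. Using only $\mathbf X$, choose a matrix $W$ of the same shape with
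$$\|W^T\mathbf X-I\|_{\max}\le K\sqrt{\frac{\log p}{n}},\qquad\max_{|U|\le m}\|W_U\|\le\frac K{\sqrt n}.\tag{2}$$
Let $\hat\theta$ minimize $\|\vartheta\|_1$ subject to $\|W^T(y-\mathbf X\vartheta)\|_\infty\le4K\sqrt{\log p/n}$. Set
$$z_{:j}=\sqrt n\,\big(\hat\theta+W^T(y-\mathbf X\hat\theta)\big),$$
or $z_{:j}=0$ if either program is infeasible. This is a debiased version of a Dantzig-type estimator (Candès and Tao, 2007). Compute $z'$ in the same way from block II.

**Imbalances.** Now let $\mathbf X$ be the design in block $r\in\{0,\dots,R\}$ of cohort $j$. Define
$$u^r_j(A)=\mathbf X_{\bar A}(\mathbf X_{\bar A}^T\mathbf X_{\bar A})^{-1}e_0,\qquad\hat\delta^r_{ij}(A)=u_j^r(A)^T\mathbf X_{:i}.$$
The inner product of $u^r_j(A)$ with a response vector is the fitted intercept. In particular, $\hat\delta^r_{ij}(A)=0$ for $i\in A$. Put
$$d_{ij}(A)=\big(|\hat\delta^0_{ij}(A)|-\eta\big)_+.$$

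**Sampling weights.** Let $y_j$ be the outcomes in block $0$ of cohort $j$. We estimate $\sqrt n\,b_j(A)$ and favor cohorts that appear confounded:
$$\hat B_j(A)=\sqrt n\,u^0_j(A)^Ty_j-z'_{0j},\qquad\pi_j(A)=\frac{e^{\gamma\hat B_j(A)^2}}{\sum_le^{\gamma\hat B_l(A)^2}}.$$
For $(i,j)\in[p]\times[q]$, let
$$a_{ij}(A)=\frac{\pi_j(A)\,d_{ij}(A)^2}{1+\|d_{:j}(A)\|^2},\qquad w_{ij}=1+z_{ij}^2.$$
Add an option $\varnothing$, meaning "add nothing", with $a_\varnothing=1-\sum_{i,j}a_{ij}$ and $w_\varnothing=1$.

**Algorithm 1.**

1. Start from $A=A_0=\{i\in[p]:\max_j|z'_{ij}|>\ell\}$. Use the empty set instead if this set has more than $L$ elements.
2. For $t=1,\dots,L$:
   - *Repair.* A *conflict* is a triple $(r,i,j)$ with $r\in[R]$ and $|\hat\delta^r_{ij}(A)-\hat\delta^{r-1}_{ij}(A)|>2\tau$. While a conflict exists and fewer than $L$ repairs have been made in total, take the lexicographically first conflict and add $i$ to $A$. Call $r$ the *level* of the repair.
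   - *Record.* Set $A_t=A$.
   - *Draw.* Choose $s_t=s$ with probability proportional to $a_s(A_t)w_s$. If $s_t=(i,j)$, add $i$ to $A$.
3. Return $\hat A=A_\nu$, where $\nu$ is uniform on $[L]$.

The set never exceeds $3L\le m$ elements. The repairs keep the estimated imbalances accurate, although the same data are used to choose $A$.

### 4.1 Theoretical Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$. Suppose $q\le p$, $C_\alpha k\le m\le p$, and*
$$n\ge C_\alpha\,(k^2+m\log^3m)\log^2p.\tag{3}$$
*Then Algorithm 1 satisfies, for every $j\in[q]$,*
$$\mathbb P\left(|b_j(\hat A)|>C_\alpha\rho/\sqrt n\right)\le\alpha.$$

**Remark 1 (Optimality).** Applied to two cohorts, this matches Theorem 1. In the common range of the two theorems, knowing the law of $(X,T)$ improves the bias by at most a constant factor.

**Remark 2 (Computation).** Every step takes polynomial time except possibly finding $W$. There are three polynomial-time options for that step, justified in supplement Section C.

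1. If $G_j$ is known, $W$ has a closed form.
2. If $n\ge m^2\log p$, a semidefinite program finds $W$.
3. In general, impose the second condition in (2) only for $|U|=1$, and use $w_{ij}=1+z_{ij}^2/\ell^2$. Theorem 2 then holds with $k^2$ replaced by $k^2\log p$ in (1).

*Proof of Theorem 2.* The argument has four steps.

0. Control the estimates $z$ and $z'$.
1. Show that the estimated imbalances stay accurate throughout the run.
2. Show that $S$ carries little sampling weight at a random time.
3. Convert this weighted bound into a bound for cohort $j$.

Write $\beta=\sqrt n\,\theta$ and $\xi=z-\beta$.

**Step 0:** The following is proved in supplement Section C.

**Lemma 2.** *There is an event $\mathcal G$, determined by the covariates and of probability at least $1-1/p$, on which (2) is feasible and*
$$\|u^0_j(A)\|^2\le C/n,\qquad\|u^r_j(A)\|^2\le CR/n$$
*for all $j$, $r$ and $|A|\le m$. Given any covariates in $\mathcal G$, there are a centered Gaussian array $g$ and an event $\mathcal E$, both determined by block I, such that:*

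- *any $m$ or fewer distinct entries of $g$ have covariance at most $K^2I$;*
- *$\mathcal E$ has probability at least $1-1/p$;*
- *on $\mathcal E$, $\|\xi-g\|_{\max}\le1$ and $\|\xi\|_{\max}\le\ell$.*

*The same holds for block II, with $\xi'=z'-\beta$, $g'$ and $\mathcal E'$.*

On $\mathcal G\cap\mathcal E'$, the thresholded set in the first line of the algorithm lies in $S$. It therefore has at most $k\le L$ elements, and
$$|\beta_{ij}|\le2\ell\quad\text{for all }i\in[p]\setminus A_0\text{ and all }j.\tag{4}$$
Also, (3) gives
$$4k\eta\ell\le k/\sqrt m.\tag{5}$$

**Step 1:** The next lemma is proved in supplement Section D, by showing that the number of repairs decays geometrically with the level.

**Lemma 3.** *With probability at least $1-C/p$, we have $|\hat\delta^0_{ij}(A_t)-\delta_{ij}(A_t)|\le\eta$ for all $i,j$ and all $t\in[L]$.*

On this event, at every $A_t$,
$$d_{ij}\le|\delta_{ij}|\le d_{ij}+2\eta,\qquad\|d_{:j}\|\le\kappa^2.\tag{6}$$

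**Step 2:** At most $k$ draws can land in $S$, so the share of the sampling weight on $S$ is typically $O(k/L)$. We must also bound the total weight. The danger is that the run steers itself toward covariates with large noise. The following lemma, proved in supplement Section E, rules this out.

**Lemma 4.** *Let $z=\beta+\xi$ be indexed by $[p]\times[q]$, where $\beta$ is fixed and vanishes outside $S\times[q]$. Suppose $\xi$ is bounded and, for some $c_1>0$,*
$$\mathbb E\exp\Big(c_1\sum_{s\in U}\xi_s^2\Big)\le e^L\quad\text{for every set }U\text{ of at most }L\text{ pairs}.\tag{7}$$
*For $t\in[L]$, let $a_t$ be a probability vector on the pairs and $\varnothing$. Assume it is a fixed function of $s_1,\dots,s_{t-1}$ and puts no mass on covariates already drawn. Draw $s_t$ with probability proportional to $a_t(s)w_s$, and put*
$$V_t=\sum_{s\in S\times[q]}a_t(s)w_s.$$
*If $L\ge2k/\alpha$, then $V_\nu\le C(c_1)\,k/(\alpha^2L)$ with probability at least $1-2\alpha$.*

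To apply it, condition on covariates in $\mathcal G$, on all noise outside block I, and on $\mathcal E$. Then $a(A_t)$ is a fixed function of the earlier draws. Since $\xi_s^2\le2+2g_s^2$ on $\mathcal E$, the left side of (7) is at most $2e^{2c_1L}(1-4c_1K^2)^{-L/2}$. This is at most $e^L$ for small $c_1$.

From now on, evaluate all quantities at $\hat A$. Define
$$v_l=k\sum_{i\in S}d_{il}^2w_{il}.$$
Outside an event of probability $2\alpha+C/p$, all the preceding events hold, and Lemma 4 and (6) give
$$\sum_l\pi_lv_l\le\phi,\qquad\phi:=C_\alpha k^2/m\ \ge\ k^2/m.\tag{8}$$

**Step 3:** Let $B_l=\sqrt n\,b_l(\hat A)$ and $\chi_l=6+\frac4k\sum_{i\in S}g_{il}^2$. The elementary inequality
$$1+(x+y)^2\le2(1+x^2)(1+y^2)\tag{9}$$
gives $\beta_{il}^2\le w_{il}(6+4g_{il}^2)$ on $\mathcal E$. By Lemma 1, (4)–(6) and Cauchy–Schwarz,
$$|B_l|\le\sum_{i\in S}d_{il}|\beta_{il}|+4k\eta\ell\le\sqrt{v_l\chi_l}+\sqrt\phi.\tag{10}$$

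Let $\epsilon_l$ be the noise in block $0$ of cohort $l$. Then
$$\hat B_l-B_l=\sum_{i\in S\setminus\hat A}(\hat\delta^0_{il}-\delta_{il})\beta_{il}+\sqrt n\,u_l^0(\hat A)^T\epsilon_l-\xi'_{0l}.$$
Consequently,
$$|\hat B_l-B_l|\le\sqrt\phi+\zeta_l,\qquad\zeta_l:=1+|g'_{0l}|+\sqrt n\max_{t\in[L]}|u_l^0(A_t)^T\epsilon_l|.\tag{11}$$
A martingale argument in supplement Section F bounds $\zeta_l$.

**Lemma 5.** *For sufficiently small $\gamma$, given any covariates in $\mathcal G$, we have $\mathbb Ee^{4\gamma\zeta_l^2}\le C$ for every $l$.*

Under the same conditioning, the Gaussian moment generating function gives
$$\mathbb Ee^{x\chi_l}\le e^{(6+8K^2)x}\quad\text{for }0\le x\le k/(16K^2).$$
This range contains $x=16\gamma\phi$ once the constant in $m\ge C_\alpha k$ is large enough. Cauchy–Schwarz and Markov's inequality now show that, outside a further event of probability $\alpha$,
$$\sum_l e^{8\gamma\phi\chi_l+2\gamma\zeta_l^2}\le C_\alpha qe^{C\phi},\qquad\chi_j\le C_\alpha,\qquad\zeta_j\le C_\alpha.\tag{12}$$

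If $v_j\le2\phi$, then (10) gives $B_j^2\le C_\alpha\phi$, as required. Suppose instead that $v_j>2\phi$. With $f_l=e^{\gamma\hat B_l^2}$, inequality (8) says that $\sum_lf_l(v_l-\phi)\le0$. Hence
$$f_jv_j\le2f_j(v_j-\phi)\le2\phi\sum_{l:\,v_l<\phi}f_l.$$
For each $l$ in the last sum, (10), (11) and $\chi_l\ge4$ give $|\hat B_l|\le2\sqrt{\phi\chi_l}+\zeta_l$. By (12),
$$f_jv_j\le C_\alpha q\phi e^{C\phi}.$$
We also have $B_j^2\le4v_j\chi_j$ by (10), and $\hat B_j^2\ge B_j^2/2-2\phi-2\zeta_j^2$ by (11). Therefore
$$B_j^2e^{\gamma B_j^2/2}\le C_\alpha q\phi e^{C\phi}.$$

Set $x=\gamma B_j^2/4$. Either $x\le C\phi$, or the last display gives $e^x-1\le xe^x\le C_\alpha q\phi$. In both cases,
$$B_j^2\le C_\alpha\big(\phi+\log(1+C_\alpha q\phi)\big)\le C_\alpha\rho^2.$$
The total failure probability is at most $3\alpha+C/p$. Since $p\ge m\ge C_\alpha$, replacing $\alpha$ by $\alpha/4$ completes the proof. ∎

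### 4.2 Implication for Effect Estimation

After selection, take a new sample of size $n$ from cohorts $j$ and $j'$, and regress $Y$ on an intercept and $X_{\hat A}$ in each. The *ordinary interval* for the treatment effect is centered at the difference of the intercepts. It uses the textbook least squares standard errors and a fixed normal quantile.

**Corollary 1.** *Consider a sequence of problems with $m\ge k$, $p\ge C_0(m+qk^2)$ and $(k^2+m\log^3m)\log^2p=o(n)$. Some selector with budget $m$ gives the ordinary intervals their nominal asymptotic coverage, uniformly over models and pairs, if and only if*
$$m/(qk^2)\to\infty.$$
*In that case Algorithm 1 does so, and its intervals have length $O_P(n^{-1/2})$.*

Gaussian covariates are not needed for sufficiency if we condition on the observed design. Simplify Algorithm 1 as follows. Let block $0$ contain everything outside blocks I and II, omit the repairs, and set $\pi_j=1/q$ and $\eta=K_1\sqrt{\log p/n}$. This version never reads the outcomes in block $0$, so they remain available for estimation.

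**Theorem 3.** *In Assumption 2, replace Gaussianity by the condition that $X$ has subgaussian norm at most $\kappa$ in each cohort. Suppose $q\le p$, $C_\alpha k\le m\le p$ and $n\ge C_\alpha(m\log p+k^2\log^2p)$.*

*Condition on the covariates and on the output $\hat A$ of the simplified algorithm. Outside a covariate event of probability $1/p$, the fitted intercepts $u^0_j(\hat A)^Ty_j$ are independent Gaussians with means $\theta_{0j}+\tilde b_j$ and variances in $[1/n,C/n]$. For each $j$, with probability at least $1-\alpha$,*
$$|\tilde b_j|\le C_\alpha\left(k\sqrt{\frac q{nm}}+\frac{k\log p}{n}\right).$$

Both results are proved in supplement Section G.

**Remark 3 (Comparisons).** Let $q$ be fixed and $k\log p\ll\sqrt n$, which is the sparsity range of Athey et al. (2018). Theorem 3 gives root-$n$ inference by plain least squares with any budget $k^2\ll m\ll n/\log p$. By Proposition 1, double selection needs $m\gg k^2\log(p/m)$ before its residual confounding can be negligible.

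## 5 Conclusion

We determined how much confounding must remain after selecting $m$ covariates, with no lower bound on the coefficients and no sparsity in the treatment model. About $k^2$ covariates bring the bias down to order $\sqrt{(\log q)/n}$. Making it negligible relative to the standard error requires a budget much larger than $qk^2$. We leave open the rate at sample sizes below (3), and whether the logarithmic loss in the third option of Remark 2 can always be avoided in polynomial time.

---

# Supplementary Materials

## A Proof of Theorem 1

Choose $q_0\le q/2$ disjoint sets $D_1,\dots,D_{q_0}\subseteq[p]$, each of size $M\ge k$. Give every cohort identity covariance. For $j\le q_0$, give cohorts $j$ and $q_0+j$ the means $\mathbf 1_{D_j}/\sqrt M$ and $-\mathbf 1_{D_j}/\sqrt M$. All other cohorts have mean zero. The population mean is zero, and each eigenvalue of each $G_j$ equals $1$ or $(3\pm\sqrt5)/2$. So Assumption 2 holds.

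Draw $J$ uniformly from $[q_0]$, and then $S$ uniformly from the $k$-subsets of $D_J$. For a parameter $\omega>0$, let
$$Y=\frac\omega{\sqrt n}\sum_{i\in S}\big(X_i-M^{-1/2}\big)+\epsilon$$
in cohort $J$, and let $Y=\epsilon$ elsewhere. Write $P_S$ for the law of the data. Lemma 1 gives
$$b_J(A)-b_{q_0+J}(A)=\frac{\omega\,|S\setminus A|}{\sqrt{nM}}.$$

Let $i^*$ be a uniform element of $S$. Suppose we show that
$$\mathbb P(i^*\in\hat A)\le1/4.\tag{13}$$
Markov's inequality then gives $|S\setminus\hat A|\ge k/2$ with probability at least $1/2$. So for some fixed $S$, the bias is at least $k\omega/(2\sqrt{nM})$ with probability at least $1/2$. We verify (13) for two choices of parameters.

**First term.** Take $q_0=1$, $M=9m$ and $\omega=1/4$. Given $S'=S\setminus\{i^*\}$, the index $i^*$ is uniform on at least $8m$ points. If the data came from $P_{S'}$, it would lie in $\hat A$ with probability at most $1/8$. The Kullback–Leibler divergence between $P_{S'}$ and $P_S$ is $\omega^2/2$. By Pinsker's inequality, their total variation distance is at most $1/8$. This proves (13) and gives the bias bound $k/(24\sqrt{nm})$.

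**Second term.** Put $Q=qk^2/m$ and $x=10^{-4}\log(1+Q)$. Take
$$q_0=\lfloor q/2\rfloor,\qquad M=\max\{k,\lceil k^2/x\rceil\},\qquad\omega^2=xM/k^2.$$
The sets $D_j$ fit in $[p]$, because $\log(1+Q)\ge Q/(1+Q)$ implies $q_0M\le2qk^2+10^4(m+qk^2)$.

If $x\ge k$, then $M=k$ and $k\omega^2=x$. If $x<k$, then $M>k$ and $\omega^2\le2$. In both cases $k\omega^2\le2k\log p\le\sqrt n$.

Let $P_0$ be the law with $Y=\epsilon$ in every cohort, and put $\Lambda_S=dP_S/dP_0$. Take two $k$-subsets $S,S''$ of the same $D_j$, and set $v=k\omega^2/n$ and $r=\omega^2|S\cap S''|/n$. Integrating over the outcomes shows that
$$\mathbb E_0\Lambda_S\Lambda_{S''}=(\mathbb Ee^{UU'})^n,$$
where $U,U'$ are centered jointly Gaussian variables with variances $v$ and covariance $r$. Since $U+U'$ and $U-U'$ are independent,
$$\mathbb E_0\Lambda_S\Lambda_{S''}=\big((1-r)^2-v^2\big)^{-n/2}\le e^{n(2r+v^2)}\le e^{1+2\omega^2|S\cap S''|}.$$
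Here we used $r\le v\le n^{-1/2}$ and $n\ge36$.

Let $\Lambda_i$ be the average of $\Lambda_S$ over the possible sets $S$ containing $i$. If $x\ge k$, then $\mathbb E_0\Lambda_i^2\le e^{1+2x}$.

If $x<k$, then for two independent such sets, $|S\cap S''|-1$ is hypergeometric with mean $(k-1)^2/(M-1)\le x$. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). At the argument $4$ it is therefore at most $\exp(x(e^4-1))$. In both cases, $\mathbb E_0\Lambda_i^2\le e^{5+54x}$.

By Cauchy–Schwarz and $|\hat A|\le m$,
$$\mathbb P(i^*\in\hat A)^2=\Big(\frac1{q_0M}\sum_{i\in\bigcup_jD_j}\mathbb E_0\big[\Lambda_i\mathbf 1\{i\in\hat A\}\big]\Big)^2\le\frac{m\,e^{5+54x}}{q_0M}\le\frac{3e^5x\sqrt{1+Q}}{Q}.$$
Since $\sqrt{1+Q}\,\log(1+Q)\le Q$, the right side is at most $3e^5\cdot10^{-4}<1/16$. This proves (13) and gives the bias bound $\frac12\sqrt{x/n}$.

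The larger of the two bounds is at least $c_0\rho/\sqrt n$. ∎

## B Proof of Proposition 1

Use the construction of Section A with $q_0=1$ and $\omega^2=\frac14\log(p/m)$. This time, draw $D_1$ uniformly from the $M$-subsets of $[p]$. Then $S$ is uniform among the $k$-subsets of $[p]$.

By shift invariance, $A_Y$ can be computed from the outcomes and the covariates centered at their true cohort means. The law of these data depends only on $S$. Given $S'=S\setminus\{i^*\}$, the index $i^*$ is uniform on at least $p/2$ points. The likelihood ratio of $S$ against $S'$ has second moment $(1-2\omega^2/n)^{-n/2}\le e^{2\omega^2}$. For large $C_0$, Cauchy–Schwarz gives
$$\mathbb P(i^*\in A_Y)\le\big(2me^{2\omega^2}/p\big)^{1/2}=\sqrt2\,(m/p)^{1/4}\le1/8.$$
Thus (13) holds for $A_Y$, and taking $M=k$ proves the first bound.

For the second bound, take $M=8m$. Given $D_1$, the set $A_T$ is independent of $i^*$, so $\mathbb P(i^*\in A_T)\le1/8$. Hence (13) holds for $A_Y\cup A_T$. ∎

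## C Proof of Lemma 2 and Remark 2

We use the following result (Vershynin, 2010, Theorem 5.39 and Remark 5.40). Take $n'$ independent copies of a subgaussian vector in $\mathbb R^s$. Except with probability $2e^{-ct^2}$, their sample second-moment matrix is within $\max(x,x^2)$ of its expectation in operator norm, where $x=C\sqrt{s/n'}+t/\sqrt{n'}$. The constants depend only on the subgaussian norm.

Apply this with $t^2=Cs\log p$ to every set of $s$ coordinates of the stacked vector $(X,G_j^{-1}X)$. Take a union bound over these sets, all $s$, all cohorts and all blocks. We obtain an event $\mathcal G$ of probability at least $1-1/p$ on which every such deviation is at most
$$C\left(\sqrt{\frac{s\log p}{n'}}+\frac{s\log p}{n'}\right),\tag{14}$$
where $n'$ is the block size.

On $\mathcal G$, the matrix $W=\mathbf XG_j^{-1}/n'$ satisfies (2), by (14) with $s=2$ and $s\le m$. Taking $s\le m+1$ gives $\mathbf X_{\bar A}^T\mathbf X_{\bar A}\succeq n'I/(2\kappa)$ for $|A|\le m$. Therefore
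$$\|u^r_j(A)\|^2=e_0^T(\mathbf X_{\bar A}^T\mathbf X_{\bar A})^{-1}e_0\le2\kappa/n'.$$

Now let $W$ be the matrix chosen by the algorithm, and put $g_{:j}=\sqrt n\,W^T\epsilon$. The covariance claim follows from (2) and the independence of the cohorts. By a union bound, $\mathcal E=\{\|g\|_{\max}\le4K\sqrt{\log p}\}$ has probability at least $1-1/p$.

The remaining argument is the usual one under coherence (compare Lounici, 2008). Write $\mu=K\sqrt{\log p/n}$ and $h=\hat\theta-\theta_{:j}$. On $\mathcal E$, the vector $\theta_{:j}$ is feasible and has at most $k+1$ nonzero entries. Minimality of $\hat\theta$ therefore gives $\|h\|_1\le2(k+1)\|h\|_\infty$. Feasibility and (2) give $\|h\|_\infty\le8\mu+\mu\|h\|_1$. Since $2(k+1)\mu\le1/2$, we get $\|h\|_1\le32(k+1)\mu$. Hence
$$\|\xi_{:j}-g_{:j}\|_\infty=\sqrt n\,\|(I-W^T\mathbf X)h\|_\infty\le32(k+1)\mu^2\sqrt n\le1.$$
It follows that $\|\xi\|_{\max}\le\ell$. Block II is treated identically. ∎

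**The options in Remark 2.** For the first option, use $W=\mathbf XG_j^{-1}/n'$.

For the second, replace the second condition in (2) by
$$nW^TW\preceq\tfrac12K^2I+E,\qquad\|E\|_{\max}\le K^2/(2m),$$
where $E$ is an auxiliary symmetric matrix. This is a semidefinite constraint, and it implies the original condition. By (14) with $s\le2$, the matrix $\mathbf XG_j^{-1}/n'$ satisfies it when $n\ge m^2\log p$.

For the third, finding $W$ is a convex quadratic problem. Lemma 2 remains true with its covariance claim restricted to single entries. Apply Lemma 4 to $z/\ell$. Its error has entries bounded by $1$ on $\mathcal E$, so (7) holds with $c_1=1$. By (9), $\beta_{il}^2\le4\ell^2w_{il}$. Steps 2 and 3 then apply with $v_l$ and $\phi$ multiplied by $\ell^2$ and with $\chi_l=4$.

## D Proof of Lemma 3

Call the addition of $i\notin A$ to $A$ *$r$-bad* if $\max_j|\hat\delta^r_{ij}(A)-\delta_{ij}(A)|>\tau$.

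**A fixed sequence of additions.** Fix $A$ with $|A|\le m$, and fix $i\notin A$. In block $r$ of cohort $j$, write
$$\mathbf X_{:i}=\mathbf X_{\bar A}\lambda+e,$$
where $\lambda$ is the population regression coefficient. Its intercept is $\delta_{ij}(A)$. The residual $e$ is independent of $\mathbf X_{\bar A}$ and has independent centered Gaussian entries of variance at most $\kappa$. Since $u^r_j(A)^T\mathbf X_{\bar A}=e_0^T$,
$$\hat\delta^r_{ij}(A)-\delta_{ij}(A)=u_j^r(A)^Te.$$
Condition on the columns in $A$ in all cohorts. If $\max_j\|u^r_j(A)\|^2\le CR/n$, the addition is $r$-bad with probability at most
$$2q\exp(-cn\tau^2/R)\le p^{-21},\tag{15}$$
provided $K_1$ is large.

Now fix an initial set and a sequence of additions with total size at most $m$. Reveal the columns in order and apply (15) successively. The probability that $\mathcal G$ holds and at least $s$ additions are $r$-bad is at most
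$$m^sp^{-21s}\le p^{-20s}.\tag{16}$$

**The actual sequence.** Let $F_r$ be the number of $r$-bad additions in the run. For $r\ge1$, let $N_r$ be the number of repairs of level at least $r$, so that $N_{R+1}=0$. Let $N_0$ be the total number of additions after $A_0$. Then $N_0\le L+N_1$ and $N_0\le m$.

Fix $r\in[R]$. Condition on blocks I, II and $0,\dots,r-1$, and on the random seeds of the draws. The run is then determined by the list of its repairs of level at least $r$, each recorded by its position among the moves and its covariate. Indeed, at an unlisted position the algorithm repairs the first conflict of level below $r$, if there is one and repairs are still allowed. Otherwise it makes the next draw.

There are at most $p^{2N}$ lists of length $N$. Each valid list defines a sequence of additions that does not depend on block $r$. For $r=0$, the same statements hold if we condition on $A_0$ and list all additions.

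There are at most $p^{16s}$ lists of length less than $8s$. By (16),
$$\mathbb P(\mathcal G,\ F_r\ge s,\ N_r<8s)\le p^{-4s}.$$
Sum over $s\ge1$ and over $r$. With probability at least $1-C/p$, the event $\mathcal G$ holds and
$$F_r\le N_r/8\qquad\text{for }0\le r\le R.$$

**Geometric decay.** A repair of level $r$ is either $r$-bad or $(r-1)$-bad. Hence
$$N_r-N_{r+1}\le(N_{r-1}+N_r)/8\qquad\text{for }r\in[R].$$
If $N_{r+1}\le N_r/3$, this implies $N_r\le\frac3{13}N_{r-1}\le N_{r-1}/3$. Backward induction from $N_{R+1}=0$ gives $N_r\le N_{r-1}/3$ for every $r\in[R]$.

This has two consequences. First, $N_1\le(L+N_1)/3$, so $N_1\le L/2$. The limit on repairs is never reached, and no $A_t$ has a conflict.

Second, $N_R\le3^{-R}m<1$. The run therefore agrees with the one defined by the empty list for $r=R$, which is independent of block $R$. Apply (15) to the $L$ recorded sets of that run and to every covariate. Outside a further event of probability $p^{-19}$,
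$$|\hat\delta^R_{ij}(A_t)-\delta_{ij}(A_t)|\le\tau\quad\text{for all }i,j,t.$$
The absence of conflicts gives $|\hat\delta^0_{ij}(A_t)-\hat\delta^R_{ij}(A_t)|\le2R\tau$. Adding the two bounds proves the lemma. ∎

## E Proof of Lemma 4

Set $\beta_\varnothing=\xi_\varnothing=0$. Define $\bar w_s=1+\beta_s^2$ and $h_s=2(1+\xi_s^2)$. By (9),
$$w_s/\bar w_s\le h_s,\qquad\bar w_s/w_s\le h_s.\tag{17}$$
Put
$$Z_t=\sum_sa_t(s)w_s,\qquad\bar Z_t=\sum_sa_t(s)\bar w_s,\qquad H=\frac1L\sum_{t=1}^L\mathbb Eh_{s_t}<\infty.$$

We first bound $H$. Let $P$ be the joint law of $(\xi,s_1,\dots,s_L)$. Let $\bar P$ be the joint law when the draws use $\bar w$ in place of $w$. Under $\bar P$, the draws are independent of $\xi$. We have
$$\mathrm{KL}(P\,\|\,\bar P)=\sum_t\mathbb E\log\frac{w_{s_t}}{\bar w_{s_t}}+\sum_t\mathbb E\log\frac{\bar Z_t}{Z_t}.$$
The ratio of the normalizers satisfies
$$\frac{\bar Z_t}{Z_t}=\mathbb E\left[\frac{\bar w_{s_t}}{w_{s_t}}\,\middle|\,\xi,s_1,\dots,s_{t-1}\right].$$
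Jensen's inequality and (17) therefore bound each of the two sums by $L\log H$.

The entropy inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|\bar P)+\log\mathbb E_{\bar P}e^f$. Apply it to $f=c_1\sum_t\xi_{s_t}^2$. No pair is drawn twice, so (7) gives $\mathbb E_{\bar P}e^f\le e^L$. Dividing by $L$,
$$c_1(H/2-1)\le2\log H+1.$$
Hence $H\le H_0$ for a constant $H_0$ depending only on $c_1$.

At most $k$ draws lie in $S\times[q]$, so
$$\mathbb E[V_\nu/Z_\nu]\le k/L.$$
For $s\notin S\times[q]$, including $s=\varnothing$, we have $w_s=h_s/2$. By Cauchy–Schwarz,
$$\mathbb E\frac{(Z_\nu-V_\nu)^2}{Z_\nu}\le\mathbb E\sum_{s\notin S\times[q]}\frac{a_\nu(s)w_s^2}{Z_\nu}\le\frac{H_0}2.$$
By Markov's inequality, with probability at least $1-2\alpha$,
$$\frac{V_\nu}{Z_\nu}\le\frac k{\alpha L}\le\frac12,\qquad\frac{(Z_\nu-V_\nu)^2}{Z_\nu}\le\frac{H_0}{2\alpha}.$$
Together these imply $Z_\nu\le2H_0/\alpha$, and so $V_\nu\le2H_0k/(\alpha^2L)$. ∎

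## F Proof of Lemma 5

Condition on everything except the noise in block $0$, including the random seeds. Let $\Pi_{l,t}$ be the projection onto the span of the columns indexed by $\bar A_t$ in block $0$ of cohort $l$. Let $\mathcal F_t$ be generated by $A_{t'}$ and $\Pi_{l,t'}\epsilon_l$ for all $l$ and all $t'\le t$.

The set $A_1$ is fixed. The set $A_{t+1}\supseteq A_t$ is $\mathcal F_t$-measurable, because the algorithm sees this noise only through the values $u_l^0(A_{t'})^T\epsilon_l$. By induction on $t$, given $\mathcal F_t$, the vectors $(I-\Pi_{l,t})\epsilon_l$ are independent standard Gaussians on the respective orthogonal complements.

The definition of $u$ gives $\Pi_{l,t}u^0_l(A_{t+1})=u^0_l(A_t)$. Therefore $\sqrt n\,u_l^0(A_t)^T\epsilon_l$ is a martingale. Its first value is centered Gaussian with variance $n\|u_l^0(A_1)\|^2$. Its increments are conditionally centered Gaussian with variances
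$$n\big(\|u_l^0(A_{t+1})\|^2-\|u_l^0(A_t)\|^2\big).$$
By Lemma 2, all these variances sum to at most $C$. The maximal inequality for the exponential martingale gives
$$\mathbb P\Big(\sqrt n\max_t|u_l^0(A_t)^T\epsilon_l|>x\Big)\le2e^{-cx^2},$$
with $c$ independent of $\gamma$. Since $g'_{0l}$ is Gaussian with variance at most $K^2$, the claim follows for small $\gamma$. ∎

## G Proofs of Corollary 1 and Theorem 3

**Corollary 1.** Condition on $\hat A$ and on the new observations of $X_{\hat A}$. By Gaussianity, the regression in cohort $j$ is a correctly specified normal linear model. Its intercept is $\theta_{0j}+b_j(\hat A)$, and its error variance satisfies
$$1\le\sigma_j^2\le1+\kappa\|\theta_{S\setminus\hat A,\,j}\|^2.$$
The fitted intercept has variance $\sigma_j^2\|u_j\|^2$, where $u_j$ is the intercept weight vector in the new sample. The entries of $u_j$ sum to one, so $\|u_j\|^2\ge1/n$. Since $m/n\to0$, also $\|u_j\|^2\le2\kappa/n$ with probability tending to one.

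Let $\Delta$ be $b_j(\hat A)-b_{j'}(\hat A)$ divided by the conditional standard deviation of the estimated effect. The residual degrees of freedom diverge, so the coverage is
$$\mathbb E\,\psi(\Delta)+o(1),\qquad\psi(\Delta)=\mathbb P\big(|N(\Delta,1)|\le z_*\big),$$
uniformly, where $z_*$ is the chosen quantile. The function $\psi$ equals the nominal level at zero and decreases strictly in $|\Delta|$.

If $m/(qk^2)\to\infty$, then $\rho\to0$. Theorem 2 gives $\Delta\to0$ in probability, uniformly over models and pairs. By (4), $\sigma_j^2\le1+4\kappa k\ell^2/n$ with probability tending to one, which gives the stated length.

Otherwise $\rho$ is bounded below along a subsequence. The models of Section A have $\sigma_j^2\le1+k\omega^2/n\le2$. For any selector, one of them has $|\Delta|$ bounded away from zero with probability at least $1/2-o(1)$. The coverage then stays below the nominal level by a fixed amount. ∎

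**Theorem 3.** The proof of Lemma 2 uses only subgaussianity of the covariates. Without blocks $1,\dots,R$, it needs only the sample size assumed in Theorem 3.

The selector does not use the noise in block $0$. On $\mathcal G$, the distributional claim therefore holds with
$$\tilde b_j=\sum_{i\in S\setminus\hat A}\hat\delta^0_{ij}(\hat A)\theta_{ij}$$
and with variance $\|u^0_j(\hat A)\|^2\in[1/n,C/n]$.

Take $s=\lceil n/\log p\rceil$. By (14), any $s$ or fewer columns of the block-$0$ design have squared operator norm at most $Cn$. Hence, for a constant $C_1$,
$$\sum_{i\in U}\hat\delta^0_{ij}(A)^2\le C_1\qquad\text{whenever }|U|\le s\text{ and }|A|\le m.$$
If $K_1^2>C_1$, fewer than $s$ of the values $|\hat\delta^0_{ij}(A)|$ exceed $\eta$. So $\|d_{:j}(A)\|^2\le C_1$.

Step 2 now gives (8), with this bound in place of (6). Since $\pi_j=1/q$, we get $v_j\le q\phi$. Using $|\hat\delta^0_{ij}|\le d_{ij}+\eta$ and (4), the argument for (10) yields
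$$\sqrt n\,|\tilde b_j|\le\sqrt{q\phi\chi_j}+2k\eta\ell.$$
Finally, $\chi_j\le C_\alpha$ outside an event of probability $\alpha$. Substituting the values of $\phi$, $\eta$ and $\ell$, and rescaling $\alpha$, proves the theorem. ∎
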